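# A Short Proof of the Consistency of the Estimators for Hospital-level Patient Demand Intervals (DICE)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DICE model of Yang, Zhang, Glynn and Scheinker turns a regional forecast of patient demand into prediction intervals for one hospital. Its main theoretical guarantee is that its moment estimators are consistent when the regional counts are Poisson, with arbitrary means bounded away from zero, and the forecast errors are log-normal and autoregressive. We give a simpler proof. Thinning the counts and adding Gaussian noise to the log forecast errors makes the data independent and identically distributed, and these operations can only increase the variance of each sample moment. One argument covers all three moments, for biased and unbiased forecasts, with mean squared error $O(1/n)$.

## 1 Introduction

A hospital that plans capacity from a regional epidemic forecast needs to know how far that forecast tends to miss. DICE [1] estimates the law of the forecast error from past data by matching three moments. Two features of the data prevent a direct appeal to the classical law of large numbers. Expected demand changes from day to day without a fixed pattern, and the errors made on different days are correlated.

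The consistency proof in [1] carries both features through a variance calculation. We remove them before computing anything. For example, suppose that expected demand is 100 on one day and 400 on the next. Keeping each patient of the second day with probability $1/4$ gives two counts with the same Poisson law. In a similar way, suitably correlated noise cancels the correlation of the forecast errors. Averaging over the added randomness returns the original statistics, up to constant factors.

This paper makes the following contributions.

- We bound the variance of each DICE sample moment by the variance of the same statistic on independent and identically distributed (iid) data. The proof needs no covariance calculation for log-normal variables and no ergodic or mixing theorem.
- We deduce the consistency theorem of [1] under its original hypothesis on the Poisson means, including the step from moments to parameters.

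## 2 Literature

The only earlier proof that we know is in the Appendix of [1]; we refer throughout to the arXiv version. It expands the variance of the first sample moment as a double sum, evaluates the diagonal terms, and unrolls the autoregression to bound the covariance at every lag. The other two moments are left as analogous. Completing them in that way requires higher Poisson moments, controlled uniformly in the mean, and further log-normal covariances. The passage from moments to parameters is left implicit.

Related count models, in which a latent process multiplies the Poisson mean, are studied in [2], [3] and [4]. Logarithmic formulas like (5.1) below are familiar there; see [4, Section 5.1].

Our tools are classical. Thinning preserves the Poisson family and rescales factorial moments; see, for example, [5]. Comparing Gaussian vectors by adding an independent Gaussian vector is the device behind Anderson's comparison inequality [6] and the convex ordering of normal laws [7]. Variance reduction by conditioning is the Rao–Blackwell argument [8]. Our contribution is to combine them for this problem.

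## 3 Setting

We observe regional counts $N_i$ and forecasts $F_i$ on days $-n\le i\le -1$, where $n\ge2$. The $N_i$ are independent Poisson random variables with means $\lambda_i$, and
$$F_i=\lambda_i e^{-Y_i}.$$
The sequence $(Y_i)$ is independent of the counts. It is the stationary solution of $Y_{i+1}=\rho_0Y_i+Z_{i+1}$, where $|\rho_0|<1$ and the $Z_i$ are iid normal with mean $\mu_0$ and variance $\sigma_0^2$.

For $\theta=(\mu,\sigma^2,\rho)$ with $\sigma^2\ge0$ and $|\rho|<1$, put
$$a=\frac{\mu}{1-\rho},\qquad v=\frac{\sigma^2}{1-\rho^2},$$
and write $a_0,v_0$ for their values at the true parameter $\theta_0$. Then $(Y_i)$ is Gaussian with mean $a_0$ and covariances $v_0\rho_0^{|i-j|}$.

The sample moments of [1] are
$$\hat M_1=\frac1n\sum_{i=-n}^{-1}\frac{N_i}{F_i},\qquad
\hat M_2=\frac1n\sum_{i=-n}^{-1}\frac{N_i(N_i-1)}{F_i^2},\qquad
\hat M_3=\frac1{n-1}\sum_{i=-n+1}^{-1}\frac{N_iN_{i-1}}{F_iF_{i-1}}.$$
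Since $\mathbb EN_i=\lambda_i$ and $\mathbb E[N_i(N_i-1)]=\lambda_i^2$, their means are $\mathbb Ee^{Y_i}$, $\mathbb Ee^{2Y_i}$ and $\mathbb Ee^{Y_i+Y_{i-1}}$. That is, $\mathbb E\hat M_k=m_k(\theta_0)$, where $m=(m_1,m_2,m_3)$ is given by
$$m_1(\theta)=e^{a+v/2},\qquad m_2(\theta)=e^{2a+2v},\qquad m_3(\theta)=e^{2a+v+\rho v}.\tag{3.1}$$

The estimator $\hat\theta$ comes in two versions.

- For *biased* forecasts, it minimizes $\sum_{k=1}^3(\hat M_k-m_k(\theta))^2$.
- For *unbiased* forecasts, where $m_1(\theta_0)=1$ is assumed, it minimizes $\sum_{k=2}^3(\hat M_k-m_k(\theta))^2$ subject to $m_1(\theta)=1$.

The values $\rho=\pm1$ are excluded because the moments are not defined there.

**Theorem.** *Suppose that $\lambda_*=\inf_i\lambda_i>0$.*

*(a) There is a constant $C$, depending only on $\lambda_*$ and $\theta_0$, such that*
$$\mathbb E\big(\hat M_k-m_k(\theta_0)\big)^2\le C/n,\qquad k=1,2,3.$$
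*In particular, $\hat M_k\to m_k(\theta_0)$ in probability.*

*(b) Let $\sigma_0^2>0$. In both versions, the minimizer $\hat\theta$ exists and is unique with probability tending to one, and $\hat\theta\to\theta_0$ in probability.*

The condition $\sigma_0^2>0$ is implicit in [1]. Without it, $\rho_0$ cannot be identified from the data. The Appendix covers that case too.

## 4 Sample Moments: Reduction to Independent Data

We prove part (a). Let $\Sigma$ be the covariance matrix of $(Y_{-n},\dots,Y_{-1})$. Its absolute row sums, and hence its eigenvalues, are at most
$$K=v_0\sum_{h\in\mathbb Z}|\rho_0|^{|h|}<\infty.$$
So $KI-\Sigma$ is a covariance matrix. The following construction is used only in the proof.

*Algorithm 1.*

1. Keep each of the $N_i$ patients of day $i$ independently with probability $\lambda_*/\lambda_i$. Let $\tilde N_i$ be the number kept.
2. Independently of everything else, draw a centered Gaussian vector $W$ with covariance $KI-\Sigma$. Set $\tilde F_i=\lambda_*e^{-(Y_i+W_i)}$.
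3. Compute the three sample moments from the pairs $(\tilde N_i,\tilde F_i)$, and call them $\tilde M_1,\tilde M_2,\tilde M_3$.

**The new data are iid.** The $\tilde N_i$ are independent Poisson variables with common mean $\lambda_*$. The vector $Y+W$ is independent of them, and is Gaussian with constant mean and covariance $KI$. So the pairs $(\tilde N_i,\tilde F_i)$ are iid, with a law that depends only on $\lambda_*$ and $\theta_0$.

Poisson and log-normal variables have moments of all orders, so the three kinds of summand have variances bounded by some $s=s(\lambda_*,\theta_0)<\infty$. Now $\tilde M_1$ and $\tilde M_2$ are averages of iid terms. The sum in $\tilde M_3$ splits, by the parity of $i$, into two sums of iid terms. Using $\operatorname{Var}(S+T)\le2\operatorname{Var}S+2\operatorname{Var}T$ for the latter, we get
$$\operatorname{Var}\tilde M_k\le\frac{2s}{n-1}\le\frac{4s}{n},\qquad k=1,2,3.\tag{4.1}$$

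**Conditioning returns the original moments.** Given $(N,Y)$, the $\tilde N_i$ are independent binomial variables, independent of $W$, with
$$\mathbb E\Big[\frac{\tilde N_i}{\lambda_*}\,\Big|\,N,Y\Big]=\frac{N_i}{\lambda_i},\qquad
\mathbb E\Big[\frac{\tilde N_i(\tilde N_i-1)}{\lambda_*^2}\,\Big|\,N,Y\Big]=\frac{N_i(N_i-1)}{\lambda_i^2}.$$
Since $1/\tilde F_i=e^{Y_i}e^{W_i}/\lambda_*$ and $1/F_i=e^{Y_i}/\lambda_i$, it follows term by term that
$$\mathbb E[\tilde M_k\mid N,Y]=c_k\hat M_k,\tag{4.2}$$
where
$$c_1=\mathbb Ee^{W_i},\qquad c_2=\mathbb Ee^{2W_i},\qquad c_3=\mathbb Ee^{W_i+W_{i-1}}.$$
These constants do not depend on $i$, because the entries of $KI-\Sigma$ depend only on $|i-j|$. Each is at least $1$, by Jensen's inequality.

Conditional expectation does not increase variance, so (4.1) and (4.2) give
$$\operatorname{Var}\hat M_k\le\operatorname{Var}(c_k\hat M_k)\le\operatorname{Var}\tilde M_k\le\frac{4s}{n}.$$
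As $\mathbb E\hat M_k=m_k(\theta_0)$, this is the bound in part (a). Chebyshev's inequality gives convergence in probability. ∎

## 5 Parameter Estimates with Unbiased and Biased Forecasts

We prove part (b). After taking logarithms in (3.1), the equation $m(\theta)=x$ is linear in $(a,v,\rho v)$. Its unique solution is
$$v=\log\frac{x_2}{x_1^2},\qquad \rho v=\log\frac{x_3}{x_1^2},\qquad a=\log x_1-\frac v2.\tag{5.1}$$
Let $U$ be the open set of $x\in(0,\infty)^3$ with $|\log(x_3/x_1^2)|<\log(x_2/x_1^2)$. For $x\in U$, (5.1) gives $v>0$ and $|\rho|<1$. Hence $m(\theta)=x$ has exactly one solution,
$$g(x)=\big((1-\rho)a,\ (1-\rho^2)v,\ \rho\big),$$
and $g$ is continuous on $U$. Since $\sigma_0^2>0$, we have $m(\theta_0)\in U$.

Put $\hat x=(\hat M_1,\hat M_2,\hat M_3)$ for biased forecasts and $\hat x=(1,\hat M_2,\hat M_3)$ for unbiased forecasts. By part (a), $\hat x\to m(\theta_0)$ in probability, so $P(\hat x\in U)\to1$. When $\hat x\in U$, the nonnegative objective vanishes at exactly one feasible point, namely $g(\hat x)$. On this event $\hat\theta=g(\hat x)$, and therefore $\hat\theta\to g(m(\theta_0))=\theta_0$ in probability. ∎

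## 6 Conclusions

The consistency of DICE follows from the identity (4.2): each sample moment is a rescaled conditional expectation of the same statistic on iid data. The Poisson means enter the variance bound only through their lower bound, which makes thinning possible. The serial correlation enters only through a bound on the eigenvalues of $\Sigma$.

The comparison gives the same $1/n$ rate as a direct covariance calculation, although its constant can be much larger when $|\rho_0|$ is near one. Like the theorem of [1], our result concerns the estimators. It makes no claim about the coverage of the bootstrap intervals.

## Appendix

We record three complements. None is needed for the proof above.

**The case $\sigma_0^2=0$.** Here $Y_i=a_0$ for all $i$. Every parameter $((1-\rho)a_0,0,\rho)$ gives the same law for the data, so no estimator of $\rho_0$ can be consistent. However, the plug-in intervals of [1] depend on $\theta$ only through $a$ and $v$, and these are still estimated consistently.

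Indeed, let $\hat\theta$ be any feasible point at which the objective is no larger than at $\theta_0$. The triangle inequality and part (a) give
$$|m(\hat\theta)-m(\theta_0)|\le2|\hat x-m(\theta_0)|\to0$$
in probability. By (5.1), the corresponding values of $a$ and $v$ converge in probability to $a_0$ and $v_0$.

**The hospital's share of demand.** DICE also estimates a share $p_0$ by $\hat p=\sum_iA_i/S$, where $S=\sum_iN_i$. Given the counts, the hospital loads $A_i$ are independent and binomial with parameters $(N_i,p_0)$. Chebyshev's inequality, applied conditionally, gives
$$P(|\hat p-p_0|>\varepsilon)\le P(S<t)+\frac1{4t\varepsilon^2}$$
for all $t,\varepsilon>0$, however $\hat p$ is defined when $S=0$. The variable $S$ is Poisson with mean at least $n\lambda_*$. Letting $n\to\infty$ and then $t\to\infty$ shows that $\hat p$ is consistent. This applies to both the acute care share and the intensive care share.

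**Almost sure convergence.** A sum of $r$ centered iid variables $\xi_j$ has fourth moment at most $3r^2\,\mathbb E\xi_1^4$. Using (4.2), the conditional Jensen inequality and the same split by parity, we obtain
$$\mathbb E\big(\hat M_k-m_k(\theta_0)\big)^4\le\mathbb E\big(\tilde M_k-\mathbb E\tilde M_k\big)^4=O(n^{-2}).$$
By Markov's inequality and the Borel–Cantelli lemma, $\hat M_k\to m_k(\theta_0)$ almost surely. When $\sigma_0^2>0$, the argument of Section 5 then gives $\hat\theta\to\theta_0$ almost surely as well.
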